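# Many Strongly Identified Nuisance Parameters and the Power Bound for Subvector Anderson–Rubin Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoekstra and Windmeijer (2026) (HW) compare the subvector Anderson–Rubin ($AR$) statistic, the smallest eigenvalue of a non-central Wishart matrix, with a critical value that depends on the second-smallest one. Their argument uses the fact that a fixed number of strongly identified nuisance directions drop out of the problem. This paper asks what happens when that number is unrestricted, in the Gaussian linear instrumental variables model with known reduced-form covariance.

Let $\nu$ be the number of instruments minus the number of nuisance parameters. Suppose that the $s$ smallest noncentrality eigenvalues are $O(\sqrt\nu)$, with $s\ge1$ fixed, and that all others are of larger order. We show that the large eigenvalues act through a single explicit factor $R\in[0,1]$. The power bound for tests based on the sample eigenvalues is asymptotically equal to the bound in the $s\times s$ problem, with the $s$ small noncentralities multiplied by $R$. If $R\to0$, the bound tends to the nominal level.

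For $s=1$ and $R$ bounded away from zero, an explicit test with finite-sample size control attains the bound, while the power of the HW test can tend to zero. In one such design, a valid test that conditions only on the *largest* eigenvalue also attains the bound.

**JEL Classification:** C12, C26.

**Keywords:** Instrumental Variables, Subvector $AR$ Test, Many Nuisance Parameters, Power Bound, Limit Experiment.

## 1 Introduction

In the homoskedastic linear instrumental variables model, the subvector Anderson and Rubin (1949) statistic is the smallest eigenvalue of a $p\times p$ non-central Wishart matrix, where $p-1$ is the number of parameters not under test. Guggenberger, Kleibergen, Mavroeidis and Chen (2012) showed that chi-square critical values control size. Guggenberger, Kleibergen and Mavroeidis (2019) (GKM) lowered these critical values by conditioning on the largest eigenvalue, and HW lowered them further by conditioning on the second-smallest. HW's Proposition 1 motivates their choice: if the $p-2$ largest noncentrality eigenvalues diverge, the two smallest sample eigenvalues behave like those of a $2\times2$ Wishart matrix with unchanged noncentralities.

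That proposition holds $p$ fixed, and so does the evidence on optimality. GKM and HW compute power bounds for $p=2$ and $p=3$ with the algorithm of Elliott, Müller and Watson (2015). HW note that more power may be lost in higher dimensions, but the computation is already demanding at $p=3$.

We therefore ask what becomes of HW's Proposition 1 when there are many diverging eigenvalues. They still leave a low-dimensional Wishart problem behind, but they multiply each of its noncentralities by

$$R=\Big\{\Big(1-\sum_j\kappa_j^{-1}\Big)^2-\nu\sum_j\kappa_j^{-2}\Big\}^{1/2}.$$

The sums run over the eigenvalues of larger order than $\sqrt\nu$. A fixed number of remaining eigenvalues, including the one under test, are assumed to be $O(\sqrt\nu)$. When $R$ stays away from zero, the approximation holds in total variation, and the large sample eigenvalues carry no information about the small noncentralities.

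Our main theorem turns this into an asymptotic identity for the power bound, with size controlled over the whole null hypothesis. It covers arbitrary growth rates of the dimensions, arbitrary spectra of the large eigenvalues, and the case $R\to0$. If only the eigenvalue under test is small, the bound has a closed form. We use it to measure the loss of the HW test, and to show that the second-smallest eigenvalue is not always the best single eigenvalue to condition on.

The closest results are in random matrix theory. Loubaton and Vallet (2011) and Capitaine (2014) locate the isolated eigenvalues of information-plus-noise matrices when the dimensions grow proportionally. After rescaling, our centring constant and $R^2$ are the value and slope at zero of Capitaine's function $\Phi$, and $R>0$ corresponds to her condition for an isolated eigenvalue. Capitaine and Péché (2016) obtain the fluctuations of such eigenvalues for deformed complex Gaussian Hermitian matrices. Dharmawansa, Johnstone and Onatski (2014) prove asymptotic sufficiency of an isolated eigenvalue when the noncentrality has rank one. To our knowledge, the limit experiment with a nuisance noncentrality of unrestricted rank, and the resulting power bound, are new.

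Section 2 sets out the model. Section 3 gives the reduction and the power bound, and Section 4 compares tests with the bound. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Finite Sample Analysis

The model is that of GKM and HW,

$$y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W .$$

The $k$ instruments $Z$ are fixed and have full column rank, $W$ has $m_W$ columns, and the rows of $(\varepsilon,V_X,V_W)$ are i.i.d. centred normal. Write

$$p=m_W+1,\qquad \nu=k-m_W\ge1 .$$

To test $H_0:\beta=\beta_0$, let $y_0=y-X\beta_0$. The covariance matrix $\Omega$ of the reduced-form errors of $(y_0,W)$ is known and positive definite. The $k\times p$ matrix

$$\Xi=(Z'Z)^{-1/2}Z'(y_0,W)\,\Omega^{-1/2}$$

then has independent normal entries with unit variance, and we denote its mean by $\mathcal M$.

Let $\hat\kappa_1\ge\dots\ge\hat\kappa_p$ and $\kappa_1\ge\dots\ge\kappa_p$ be the eigenvalues of $\Xi'\Xi$ and $\mathcal M'\mathcal M$. The subvector $AR$ statistic is $\hat\kappa_p$. Under $H_0$ we have $\kappa_p=0$, and the other $\kappa_j$ are unrestricted.

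For an ordered vector $\kappa$ of any length $p$, let $P_{\nu,\kappa}$ be the law of the ordered eigenvalues of $\mathcal W_p(\nu+p-1,I_p,\operatorname{diag}\kappa)$. Thus $\hat\kappa\sim P_{\nu,\kappa}$.

### 2.1 Conditional Critical Values

Fix $\alpha\in(0,1)$ and let $q$ be the $1-\alpha$ quantile of $\chi^2_\nu$. Let $c(u)$ be the $1-\alpha$ quantile of the density proportional to $f_{\chi^2_\nu}(x)(u-x)^{1/2}$ on $[0,u]$. GKM tabulate rounded values of $c$. The three existing tests are

$$\phi_{\chi^2}=\mathbf 1[\hat\kappa_p>q],\qquad \phi_{c_1}=\mathbf 1[\hat\kappa_p>c(\hat\kappa_1)],\qquad \phi_{c_{p-1}}=\mathbf 1[\hat\kappa_p>c(\hat\kappa_{p-1})].$$

Since $c$ increases to $q$, we have $\phi_{\chi^2}\le\phi_{c_1}\le\phi_{c_{p-1}}$. None of our results uses the numerical size verifications of GKM or HW.

### 2.2 Power Bound

A test is a measurable function $\phi(\hat\kappa)\in[0,1]$. It is *valid* if its rejection probability is at most $\alpha$ whenever the smallest noncentrality is zero. The bound that GKM and HW study numerically is

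$$\bar\pi_\nu(\kappa)=\sup\Big\{\int\phi\,dP_{\nu,\kappa}:\ \phi\text{ valid}\Big\}.$$

For a scalar $\lambda$, the Neyman–Pearson lemma gives $\bar\pi_\nu(\lambda)=\mathbb P(\chi^2_\nu(\lambda)>q)$.

**Lemma 1.** *Deleting entries of $\kappa$ other than the last, with $\nu$ fixed, does not decrease $\bar\pi_\nu(\kappa)$.*

*Proof.* Given the sample eigenvalues of the shorter problem, form the rectangular diagonal matrix of their square roots. For each deleted $\kappa_j$, add a row and a column of independent unit-variance normal entries. Give the entry where they meet the mean $\sqrt{\kappa_j}$, and all other new entries mean zero.

The off-diagonal blocks are rotation invariant, so the squared singular values of the enlarged matrix have the law of the longer problem. Null parameters are mapped to null parameters. Every valid test of the longer problem therefore yields a valid test of the shorter one with the same power. ∎

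## 3 Many Strongly Identified Nuisance Parameters

All limits are taken along a sequence of values of $(\nu,p,\kappa)$, whose index we suppress.

**Assumption A.** *For a fixed $s\ge1$ and $r=p-s\ge1$, we have $\kappa_r/\sqrt\nu\to\infty$ and $\kappa_{r+1}=O(\sqrt\nu)$.*

Either of $\nu$ and $r$ may be bounded or may diverge at any rate. The scale $\sqrt\nu$ is the one on which a $\chi^2_\nu$ test has nontrivial power. Write $\theta=(\kappa_{r+1},\dots,\kappa_p)$ for the small eigenvalues. These consist of $s-1$ weakly identified nuisance directions and the eigenvalue under test.

### 3.1 Concentration Parameter

Define

$$\tau=\sum_{j\le r}\kappa_j^{-1},\qquad \omega=\nu\sum_{j\le r}\kappa_j^{-2},\qquad 
R=\begin{cases}\{(1-\tau)^2-\omega\}^{1/2}&\text{if }\tau+\sqrt\omega<1,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Under the null with $s=1$, $\tau$ is the trace of the inverse of the concentration matrix $\Theta_W'\Theta_W$ of GKM and HW.

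If $r$ is bounded, Assumption A implies $R\to1$. Otherwise any limit in $[0,1]$ is possible. For example, if the $r$ large eigenvalues all equal $\kappa_1$, then $R>0$ if and only if $\kappa_1>r+\sqrt{\nu r}$.

### 3.2 Reduction to the Smallest Eigenvalues

The large eigenvalues shift and rescale the $s$ smallest sample eigenvalues. We undo this by setting

$$\zeta_i=\nu+\frac{\hat\kappa_{r+i}-\nu(1-\tau)}{R},\qquad i=1,\dots,s. \tag{1}$$

What remains is an $s\times s$ Wishart problem with noncentralities $R\theta$.

**Proposition 1.** *Let Assumption A hold with $\liminf R>0$. There are probability laws $Q$ on $\mathbb R^r$, not depending on $\theta$, such that the total variation distance between the law of $\big((\hat\kappa_1,\dots,\hat\kappa_r),\zeta\big)$ and $Q\otimes P_{\nu,R\theta}$ tends to zero.*

*Proof.* See Appendix A.2. ∎

HW's Proposition 1 is the case $s=2$ and $\kappa_p=0$ with $k$ and $p$ fixed.

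### 3.3 The Limit of the Power Bound

Proposition 1 holds the large eigenvalues at given values, whereas a valid test must control size at all their values. The next theorem shows that this requirement costs nothing asymptotically.

**Theorem 1.** *Under Assumption A,*

$$\bar\pi_\nu(\kappa_1,\dots,\kappa_p)-\bar\pi_\nu(R\kappa_{r+1},\dots,R\kappa_p)\to0 .$$

*In particular, $\bar\pi_\nu(\kappa)\to\alpha$ if $R\to0$. For $s=1$,*

$$\bar\pi_\nu(\kappa)=\mathbb P\big(\chi^2_\nu(R\kappa_p)>q\big)+o(1). \tag{2}$$

*Proof.* See Appendix A.3. ∎

For $s=2$ the bound in any dimension is therefore asymptotically GKM's bound for $m_W=1$, evaluated at $(R\kappa_{p-1},R\kappa_p)$. The strong directions weaken both the signal and the identification of the weak nuisance direction.

The theorem also limits what $\kappa_{p-1}$ says about identification strength. Take $\nu=1$ and $\kappa_1=\dots=\kappa_{p-1}=m_W\to\infty$. The second-smallest eigenvalue diverges, yet no valid test has limiting power above $\alpha$ against any fixed $\kappa_p$.

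## 4 Asymptotic Power Comparisons

We now compare explicit tests with (2).

### 4.1 Size Control

Let $\xi\sim\chi^2_\nu$ and $g_1,\dots,g_{m_W}\sim\mathcal N(0,1)$ be independent. For $u\in(0,\infty)^{m_W}$, let $\bar c(u)$ be the $1-\alpha$ quantile of the unique root $x\in(0,\min_j u_j)$ of

$$\frac{\xi}{x}=1+\sum_{j=1}^{m_W}\frac{g_j^2}{u_j-x}. \tag{3}$$

This root appears in the conditional likelihood ratio test with several endogenous regressors (Kleibergen, 2007; Hillier, 2009; Londschien, 2025). We combine its distribution with eigenvalue interlacing, a device also used by GKM. Define

$$\phi_{\rm all}=\mathbf 1[\hat\kappa_p>\bar c(\hat\kappa_1,\dots,\hat\kappa_{p-1})],\qquad 
\phi_{\max}=\mathbf 1[\hat\kappa_p>\bar c(\hat\kappa_1,\dots,\hat\kappa_1)].$$

**Lemma 2.** *Both tests are valid for all $\nu$, $m_W$ and $\alpha$.*

*Proof.* Under the null, a rotation gives $\Xi=(g,\Xi_W)$, with $g\sim\mathcal N(0,I_k)$ independent of $\Xi_W$. Let $u$ contain the ordered eigenvalues of $\Xi_W'\Xi_W$. In an eigenbasis of $\Xi_W\Xi_W'$, the equation for the nonzero eigenvalues of $\Xi_W\Xi_W'+gg'$ is (3). Hence $\mathbb P(\hat\kappa_p>\bar c(u)\mid\Xi_W)=\alpha$. The root of (3) increases in each $u_j$, and interlacing gives $u_j\le\hat\kappa_j\le\hat\kappa_1$. ∎

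### 4.2 Conditioning on the Second-Smallest Eigenvalue

**Theorem 2.** *Let Assumption A hold with $s=1$ and $\liminf R>0$.*

*(a) The test $\phi_{\rm all}$ attains the bound (2), up to $o(1)$.*

*(b) Each of $\phi_{\chi^2}$, $\phi_{c_1}$ and $\phi_{c_{p-1}}$ has power*

$$\mathbb P\Big(\chi^2_\nu(R\kappa_p)>\nu+\frac{q-\nu+\nu\tau}{R}\Big)+o(1). \tag{4}$$

*This tends to zero if $\sqrt\nu\,\tau\to\infty$. If $q\ge\nu$, as at conventional levels, these three tests attain the bound if and only if $\sqrt\nu\,\tau\to0$.*

*Proof.* See Appendix A.4. ∎

As an illustration, take $\nu=1$, $\alpha=0.05$ and $\kappa_p=16$. With a fixed number of strongly identified nuisance parameters, the limiting power is $0.98$. If instead $\tau\to1/2$, the bound tends to $0.81$ and the power of $\phi_{c_{p-1}}$ tends to $0.52$. The first loss is unavoidable for tests based on the eigenvalues. The second is due to the critical value.

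### 4.3 Conditioning on the Largest Eigenvalue

HW's Theorem 2 describes $\phi_{c_{p-1}}$ as the best test among those that condition on a single eigenvalue. Its proof compares tests that share the function $c$, and among these the ranking is correct. It fails once the function may be adapted to the eigenvalue used. The largest eigenvalue bounds all $m_W$ nuisance directions at once, and $\phi_{\max}$ uses this information.

**Theorem 3.** *Let $m_W=N\to\infty$ and $\kappa_1=\dots=\kappa_{p-1}$.*

*(a) If $\nu$, $\kappa_p$ and $\tau\in(0,1)$ are fixed and $\kappa_1=N/\tau$, the power of $\phi_{\max}$ eventually exceeds that of $\phi_{c_{p-1}}$ by an amount bounded away from zero.*

*(b) Let $\nu=N$, $\kappa_1=N^{7/5}$ and $\kappa_p=\mu\sqrt{2N}$ for a fixed $\mu\ge0$. Then the power of $\phi_{c_{p-1}}$ tends to zero. The power of $\phi_{\max}$ and the power bound both tend to $\Phi(\mu+\Phi^{-1}(\alpha))$, where $\Phi$ is the standard normal cdf.*

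*Proof.* See Appendix A.5. ∎

Since $\mu$ is arbitrary, the difference in power can be as close to one as desired.

## 5 Concluding Remarks

Under Assumption A, any number of strongly identified nuisance directions can be removed from the power bound for subvector $AR$ tests, provided the remaining noncentralities are multiplied by $R$. This factor depends on the whole spectrum of the strong directions, through the sums $\tau$ and $\omega$.

The results assume normal errors, known $\Omega$ and $\kappa_p=O(\sqrt\nu)$. They concern tests based on the eigenvalues, and so do not bound tests that also use the first stage for $X$, such as that of Kleibergen (2021). For $s\ge2$ the tests used to attain the bound depend on the alternative, as point-optimal tests generally do.

## Appendix

### A.1 Eigenvalue Dynamics

In Appendices A.1 and A.2, Assumption A holds with $\liminf R>0$. The letter $L$ denotes constants that depend only on $s$ and a lower bound for $R$.

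We add the noise gradually and follow inverse power sums along a deterministic curve. This is the method of characteristics for Dyson Brownian motion; see, for example, Huang and Landon (2019).

Let $\kappa^\circ$ be any sequence of ordered nonnegative vectors of length $p$, possibly equal to $\kappa$. Let $x_1(t)\ge\dots\ge x_p(t)$ be the squared singular values of a standard $k\times p$ matrix Brownian motion, started so that $x(0)=\kappa^\circ$. Then $x(1)\sim P_{\nu,\kappa^\circ}$. We remove ties in $\kappa^\circ$ by perturbations so small that no limit below is affected. When $\kappa^\circ=\kappa$, the first $r$ entries are perturbed without reference to $\theta$.

By Bru (1989), eigenvalues that start distinct never collide, and they satisfy

$$dx_j=2\sqrt{x_j}\,dw_j+\Big(\nu+2x_j\sum_{i\ne j}\frac1{x_j-x_i}\Big)dt, \tag{A.1}$$

where the $w_j$ are independent Brownian motions.

With $\tau$ and $\omega$ computed from $\kappa$, define on $[0,1]$

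$$z=\nu t(1-t\tau),\quad J=(1-t\tau)^2-t^2\omega,\quad \sigma_1=\frac{\tau}{1-t\tau},\quad \sigma_2=\frac{\omega}{\nu(1-t\tau)^2J}.$$

Then $0\le z\le\nu$, $R^2=J(1)\le J\le1$ and $\sigma_1+\nu\sigma_2\le L$. Differentiation gives

$$\begin{gathered}\dot z=\nu-2z\sigma_1,\qquad \dot\sigma_1=\sigma_1^2,\qquad \dot\sigma_2=4\sigma_1\sigma_2+2z\sigma_2^2,\\ 
\dot J=-2(\sigma_1+z\sigma_2)J,\qquad \frac{d}{dt}\frac{\nu t^2}{J}=\frac{2z}{J^2}.\end{gathered} \tag{A.2}$$

Put $\delta_j=x_j-z$ and $S_\ell=\sum_{j\le r}\delta_j^{-\ell}$, and define

$$A=\sqrt\nu\,(S_1-\sigma_1),\quad B=\nu(S_2-\sigma_2),\quad C=\nu^{3/2}S_3,\quad V=1+\frac1\nu\sum_{i>r}\delta_i^2 .$$

Let $\Delta=|A|+|B|+C$, with $C=\Delta=\infty$ if $\delta_r\le0$. For $\kappa^\circ=\kappa$ we have $A(0)=B(0)=0$, $C(0)\le\omega\sqrt\nu/\kappa_r\to0$ and $V(0)=O(1)$.

**Lemma 3.**

*(i) If $\Delta(0)\to0$ and $V(0)=O(1)$, then $\sup_t\Delta(t)=o_p(1)$ and $\sup_tV(t)=O_p(1)$.*

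*(ii) Suppose that $\liminf\mathbb P(\Delta(1)\le\epsilon,\ V(1)\le K)>0$ for a sequence $\epsilon\to0$ and a constant $K$. Then $\Delta(0)\to0$ and $V(0)=O(1)$.*

*Proof.* In case (i), choose $\epsilon\to0$ and $K$ with $\Delta(0)\le\epsilon$ and $V(0)\le K$. In both cases call a time *good* if

$$|A|\le1,\qquad |B|\le1,\qquad C\le\epsilon^{1/2},\qquad V\le\epsilon^{-1/4}.$$

At good times $\delta_r\ge\sqrt\nu\,\epsilon^{-1/6}$, so for small $\epsilon$ we have $|\delta_i|\le\delta_r/2$ for all $i>r$. We also have

$$S_1+\nu S_2\le L,\qquad S_2^2\le S_1S_3,\qquad \nu^{\ell/2}S_\ell\le C^{\ell/3}\quad(\ell\ge3). \tag{A.3}$$

*The large eigenvalues.* By (A.1) and (A.2), $\delta_j$ has drift $2z\sigma_1+2x_j\sum_{i\ne j}(\delta_j-\delta_i)^{-1}$. Apply Itô's formula to $S_\ell$. Symmetrise over pairs $i,j\le r$, using $x_j=z+\delta_j$ and

$$-\frac{\delta_j^{-\ell}-\delta_i^{-\ell}}{\delta_j-\delta_i}=\sum_{a=1}^{\ell}\delta_j^{-a}\delta_i^{a-\ell-1}.$$

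At good times, $S_\ell$ has variance rate $4\ell^2(S_{2\ell+1}+zS_{2\ell+2})$ and drift

$$\ell\Big[\sum_{a=1}^{\ell}S_aS_{\ell+1-a}+z\sum_{a=2}^{\ell}S_aS_{\ell+2-a}+2z(S_1-\sigma_1)S_{\ell+1}\Big]+O(S_{\ell+1}+\nu S_{\ell+2}).$$

The remainder collects the diagonal terms $i=j$, the Itô correction and the interaction with the $s$ small eigenvalues. By (A.2) and (A.3), the drifts of $A$, $B$ and $C$ are, respectively,

$$\begin{aligned}
&(S_1+\sigma_1+2zS_2)A+O(\sqrt C),\\
&\{4S_1+2z(S_2+\sigma_2)\}B+4\sqrt\nu\,(\sigma_2+zS_3)A+O(C),\\
&3\nu^{3/2}\{2S_1S_3+S_2^2+2zS_2S_3+2z(S_1-\sigma_1)S_4\}+O(C).
\end{aligned}$$

The first two are at most $L(|A|+|B|+\sqrt C)$ in absolute value, and the third is $O(C)$. The variance rates of $A$ and $B$ are at most $LC$, and that of $C$ is at most $LC^2$.

*The small eigenvalues.* For $i>r$ let $G_i=\sum_{j\le r}(x_j-x_i)^{-1}$. At good times,

$$G_i\le2S_1,\qquad |G_i-S_1|\le2|\delta_i|S_2,\qquad |G_i-S_1-\delta_iS_2|\le2\delta_i^2S_3. \tag{A.4}$$

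Apart from the interaction among the small eigenvalues, $\delta_i$ has drift

$$-2z(G_i-\sigma_1)-2\delta_iG_i=O(\sqrt\nu+|\delta_i|).$$

That interaction contributes $4\nu^{-1}\sum_{r<i<j}(z+\delta_i+\delta_j)$ to the drift of $V$. The Itô correction contributes $4\nu^{-1}\sum_{i>r}x_i$. Since $x_i\le2\nu\sqrt V$, the drift of $V$ is $O(V)$, and its variance rate $16\nu^{-2}\sum_{i>r}x_i\delta_i^2$ is $O(V^2)$.

It follows that $\log C$ and $\log V$ have drifts and variance rates bounded by $L$ at good times.

*Propagation in both directions of time.* For each of $A$, $B$, $\log C$ and $\log V$, multiply the stochastic integrand by the indicator of the good times. This defines four martingales on all of $[0,1]$. By Doob's inequality, the first two have suprema $O_p(\epsilon^{1/4})$ and the last two have suprema $O_p(1)$.

Almost surely, on every interval of good times, the increment of each process equals its integrated drift plus the increment of its martingale. To see this, apply Itô's formula from each rational time until the next exit from the good set, and use continuity.

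Let $t^*=0$ in case (i) and $t^*=1$ in case (ii). On the event $\{\Delta(t^*)\le\epsilon,\ V(t^*)\le K\}$, let $I$ be the largest interval of good times containing $t^*$. Gronwall's inequality applies path by path, forwards or backwards from $t^*$. Together with the bounds on $\log C$ and $\log V$, it gives a random $H=O_p(1)$ such that

$$|A|+|B|\le\epsilon^{1/4}H,\qquad C\le\epsilon H,\qquad V\le H\qquad\text{on }I.$$

Except with probability $o(1)$, these bounds lie strictly inside the limits that define good times. Continuity then forces $I=[0,1]$, which proves (i).

In case (ii), there is a constant $H_0$ such that the bounds hold at $t=0$, with $H\le H_0$, with probability bounded away from zero. Since $\Delta(0)$ and $V(0)$ are not random, (ii) follows. ∎

### A.2 Proof of Proposition 1

We prove a slightly stronger statement, which is needed for Theorem 1. Let $\kappa^\circ$ be any sequence with $\Delta(0)\to0$ and $V(0)=O(1)$, and let $\theta^\circ$ contain its last $s$ entries. Keep the constants $\tau$ and $R$ of $\kappa$ in (1). We show that, under $P_{\nu,\kappa^\circ}$, the conclusion holds with $Q\otimes P_{\nu,R\theta^\circ}$, where $Q$ does not depend on $\theta^\circ$.

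It suffices to consider subsequences on which $\tau$, $\omega$ and $\theta^\circ/\sqrt\nu$ converge, and $\nu$ is either constant or divergent. Set $t_0=1$ in the first case and $t_0=\nu^{-1/4}$ in the second. In the first case $\omega\le\nu\tau/\kappa_r\to0$.

*Step 1: a decoupled system.* Define

$$(D,b)=\begin{cases}(\nu,\ \sigma_1),&t\le t_0,\\ (\nu+\lfloor2z^2\sigma_2\rfloor,\ \sigma_1+z\sigma_2),&t>t_0.\end{cases}$$

The integer $D$ is nondecreasing in $t$, because $z^2\sigma_2=\nu t^2\omega/J$. Consider the system, started at $\kappa^\circ$,

$$dx_j=2\sqrt{x_j}\,dw_j+\Big(\nu+\frac{2sx_j}{x_j-z}+2x_j\sum_{i\le r,\,i\ne j}\frac1{x_j-x_i}\Big)dt,\qquad j\le r, \tag{A.5}$$

$$dx_i=2\sqrt{x_i}\,dw_i+\Big(D-2bx_i+2x_i\sum_{j>r,\,j\ne i}\frac1{x_i-x_j}\Big)dt,\qquad i>r. \tag{A.6}$$

The coefficients of (A.5) are locally Lipschitz on $\{x_1>\dots>x_r>z\}$. Let $Q$ be the law of its solution at time 1, assigning an arbitrary fixed value if it has left this set or exploded. This law does not involve $\theta^\circ$.

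To solve (A.6), let $Y(t)$ have $D(t)+s-1$ rows and $s$ columns. Its entries are independent Ornstein–Uhlenbeck processes with drift $-bY$ and unit variance rate, and zero rows are appended whenever $D$ jumps. Start $Y$ at the rectangular diagonal matrix with entries $\sqrt{\theta_i^\circ}$. Between jumps, $Y$ is a scaled and time-changed Brownian matrix. Bru's result therefore shows that the eigenvalues of $Y'Y$ solve (A.6) and never collide.

Pathwise uniqueness holds for systems with Lipschitz drift in which each coordinate is driven by its own Brownian motion, with a coefficient that is $1/2$-Hölder in that coordinate alone. This is the multidimensional Yamada–Watanabe theorem (Graczyk and Małecki, 2013). By localisation it applies to (A.6). Both blocks thus have unique strong solutions, and they are independent.

*Step 2: change of measure.* Along the solution of (A.1), write its drift minus that of (A.5)–(A.6) as $2\sqrt{x_j}\,h_j$. By Lemma 3(i), the following bounds hold for all $t$ with probability tending to one.

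For $j\le r$,

$$h_j=\sqrt{x_j}\sum_{i>r}\frac{\delta_i}{\delta_j(\delta_j-\delta_i)},\qquad \sum_{j\le r}h_j^2\le L\nu V(S_3+zS_4)\le LVC .$$

For $i>r$ and $t\le t_0$, we have $h_i=-\sqrt{x_i}\,(G_i-\sigma_1)$. By (A.4),

$$|h_i|\le LV(|A|+|B|+\omega).$$

The integral of $h_i^2$ over $[0,t_0]$ is $o_p(1)$, since $t_0\to0$ or $\omega\to0$.

For $i>r$ and $t>t_0$,

$$2\sqrt{x_i}\,h_i=-2x_i(G_i-\sigma_1-\sigma_2\delta_i)-2\sigma_2\delta_i^2+O(1),$$

and (A.4) gives

$$\sqrt\nu\,|G_i-\sigma_1-\sigma_2\delta_i|\le|A|+|B|\sqrt V+2VC. \tag{A.7}$$

In this range $\sigma_2\delta_i^2\le LV$ and $x_i\ge R\nu^{3/4}-\sqrt{\nu V}\to\infty$. Hence $h_i=o_p(1)$ uniformly. Altogether, $\int_0^1\|h\|^2dt=o_p(1)$.

Fix $\eta>0$. Let $T$ be the first time, capped at 1, at which $\int_0^t\|h\|^2$ reaches $\eta$, or $\delta_r\le1$, or both $t>t_0$ and $x_p\le1$. Then $\mathbb P(T<1)\to0$.

By Girsanov's theorem, $w(t)+\int_0^{t\wedge T}h$ is a Brownian motion under an equivalent measure $\widetilde{\mathbb P}$. The relative entropy is at most $\eta/2$, so by Pinsker's inequality the two measures are within $\sqrt\eta/2$ in total variation.

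Under $\widetilde{\mathbb P}$, the process $x$ solves (A.5)–(A.6) up to $T$, and so coincides with the decoupled solution until then. The time-1 laws of the two systems therefore differ by at most

$$\sqrt\eta/2+\widetilde{\mathbb P}(T<1)\le\sqrt\eta+o(1).$$

As $\eta$ is arbitrary, it remains only to identify the law of the lower block.

*Step 3: constant $\nu$.* Here $b=\tau/(1-t\tau)$ throughout. The entries of $Y(1)$ have mean $(1-\tau)Y(0)$ and variance $1-\tau$. The lower block is therefore $(1-\tau)\zeta^*$, with $\zeta^*\sim P_{\nu,(1-\tau)\theta^\circ}$, and

$$\zeta=\nu+\frac{1-\tau}{R}(\zeta^*-\nu).$$

Now $(1-\tau)/R\to1$. The law $P_{\nu,\theta}$ has a density and is continuous in $\theta$ in total variation, so the result follows.

*Step 4: $\nu\to\infty$.* The rows of $Y(t)$ are independent normal vectors with covariances $v_l(t)I_s$. Here $v_l\le1$, and $\dot v_l=1-2bv_l$ from the time that row $l$ appears. By (A.2) and $t_0\to0$,

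$$\Lambda(t):=\exp\Big(-2\int_t^1b\Big)=\frac{R^2}{J(t)}+o(1)$$

uniformly in $t$.

The sums $M_1=\sum_lv_l$ and $M_2=\sum_lv_l^2$ satisfy $\dot M_1=D-2bM_1$ and $\dot M_2=2M_1-4bM_2$. Since $\dot z=D-2bz+O(1)$, we obtain $M_1=z+O(1)$. The last identity in (A.2) then gives

$$M_2(1)=\int_0^12M_1\Lambda^2\,dt=\nu R^2+o(\nu).$$

Only the first $s$ rows of $Y(1)$ have nonzero means. These means add $\Lambda(0)\operatorname{diag}\theta^\circ+O_p(\nu^{1/4})$ to $Y(1)'Y(1)$. By the Lindeberg theorem,

$$\frac{Y(1)'Y(1)-\nu(1-\tau)I_s}{R\sqrt\nu}\ \xrightarrow{d}\ \Gamma+\operatorname{diag}\big(\lim R\theta^\circ/\sqrt\nu\big).$$

Here $\Gamma$ is symmetric, with independent centred normal entries of variance 2 on the diagonal and 1 above it. The matrix $\{\mathcal W_s(\nu+s-1,I_s,R\operatorname{diag}\theta^\circ)-\nu I_s\}/\sqrt\nu$ has the same limit.

Both limits hold in total variation. Each matrix contains, as an independent summand, a central Wishart matrix formed from $\nu-1$ i.i.d. rows whose variance lies in $[R^2,1]$. Along a further subsequence, this summand, once standardised, converges in total variation by Stirling's formula and Scheffé's lemma, and the remainder converges weakly. Continuity of translation in $L^1$ then gives total variation convergence of the sum. Taking eigenvalues completes the proof. ∎

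### A.3 Proof of Theorem 1

By passing to subsequences, we may assume that $\liminf R>0$ or $R\to0$. Tests are set to zero outside the ordered nonnegative cone. A sequence of tests whose rejection probability is at most $\alpha+o(1)$ along every null sequence becomes valid on multiplication by a factor $1-o(1)$. It therefore suffices to construct such sequences.

*Upper bound when $\liminf R>0$.* Let $\phi$ be valid in dimension $p$. For a constant $K$, define a test in dimension $s$ by

$$\phi^*(\zeta)=\mathbf 1[\zeta_1\le\nu+K\sqrt\nu]\int\phi\big(u,\ \nu(1-\tau)+R(\zeta-\nu)\big)\,dQ(u).$$

Consider a null sequence $\theta^\circ$ and pass to a subsequence. If $\theta_1^\circ=O(\sqrt\nu)$, apply Proposition 1 at the null point $(\kappa_1,\dots,\kappa_r,\theta^\circ/R)$. The rejection probability of $\phi^*$ is then at most $\alpha+o(1)$. If $\theta_1^\circ/\sqrt\nu\to\infty$, the indicator tends to zero in probability, because $\zeta_1$ is at least a diagonal entry distributed as $\chi^2_{\nu+s-1}(\theta_1^\circ)$.

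At $R\theta$, Proposition 1 shows that the power of $\phi^*$ is at least that of $\phi$ at $\kappa$, less $\mathbb P(\zeta_1>\nu+K\sqrt\nu)+o(1)$. Since $(\zeta_1-\nu)/\sqrt\nu$ is tight, letting $K\to\infty$ gives $\bar\pi_\nu(\kappa)\le\bar\pi_\nu(R\theta)+o(1)$.

*Lower bound when $\liminf R>0$.* Let $\phi^*$ be valid in dimension $s$. The quantities $\Delta(1)$ and $V(1)$ are functions of $\hat\kappa$, with constants determined by the alternative $\kappa$. By Lemma 3(i), we can choose $\epsilon\to0$ such that $\Delta(1)\le\epsilon$ with probability tending to one under $\kappa$. Define

$$\phi=\phi^*(\zeta)\,\mathbf 1[\Delta(1)\le\epsilon,\ V(1)\le K].$$

Consider any null sequence $\kappa^\circ$. Along a subsequence, the probability that the indicator equals one either tends to zero or is bounded away from zero. In the second case, Lemma 3(ii) gives $\Delta(0)\to0$ and $V(0)=O(1)$. By Appendix A.2, the law of $\zeta$ is then within $o(1)$ of the null law $P_{\nu,R\theta^\circ}$. In both cases the rejection probability is at most $\alpha+o(1)$.

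The power of $\phi$ at $\kappa$ is at least that of $\phi^*$ at $R\theta$, less $\mathbb P(V(1)>K)+o(1)$. Letting $K\to\infty$ gives the reverse inequality.

*The case $R\to0$.* Let $R_j$ be the factor computed from $\kappa_1,\dots,\kappa_j$ alone, so that $R_0=1$ and $R_r=R$. The factor is uniformly continuous in $(\tau,\omega)$. Each step changes these arguments by at most $1/\kappa_r$ and $\nu/\kappa_r^2$, both of which tend to zero. For any $R^*\in(0,1)$ we can therefore choose $j$ with $R_j\to R^*$.

Applying Lemma 1, the case already proved, and Lemma 1 again,

$$\alpha\le\bar\pi_\nu(\kappa)\le\bar\pi_\nu(\kappa_1,\dots,\kappa_j,\theta)=\bar\pi_\nu(R_j\theta)+o(1)\le\mathbb P\big(\chi_\nu^2(R_j\kappa_p)>q\big)+o(1).$$

Since $\kappa_p=O(\sqrt\nu)$, letting $R^*\downarrow0$ gives $\bar\pi_\nu(\kappa)\to\alpha$. Also $\alpha\le\bar\pi_\nu(R\theta)\le\bar\pi_\nu(R\kappa_p)\to\alpha$. ∎

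### A.4 Proof of Theorem 2

We may again assume that $\nu$ is constant or divergent. Evaluate all processes at $t=1$, and write $x=\hat\kappa_p=z+\delta_p$, where $\delta_p=R(\zeta-\nu)$. By Proposition 1, the law of $\zeta$ is within $o(1)$ of $\chi^2_\nu(R\kappa_p)$. Changing a critical value by $o_p(\sqrt\nu)$ therefore changes power by $o(1)$.

*(a)* By (3), $\phi_{\rm all}$ rejects exactly when $x(1+G_p)$ exceeds the $1-\alpha$ quantile, given the data, of

$$\xi-\sum_{j<p}\frac{x}{\hat\kappa_j-x}\,(g_j^2-1). \tag{A.8}$$

Put $\rho=(1-\tau)/R$. We have $z(1+\sigma_1)=\nu$ and $1+\sigma_1+z\sigma_2=\rho/R$. Also $\sigma_2\delta_p^2=O_p(\omega)=o_p(\sqrt\nu)$. The bound (A.7) follows from (A.4) for every $\nu$, and it gives

$$x(1+G_p)=\nu+\rho(\zeta-\nu)+o_p(\sqrt\nu).$$

By Lemma 3(i), the largest weight in (A.8) is $o_p(\sqrt\nu)$. The sum there has conditional variance

$$2x^2S_2(1+o_p(1))=2\nu\{\rho^2-1+o_p(1)\}.$$

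Hence the quantile of (A.8) is $\nu+\rho(q-\nu)+o_p(\sqrt\nu)$. For constant $\nu$ this holds because $\rho\to1$, and for divergent $\nu$ by the Lindeberg theorem. The test thus rejects when $\zeta>q+o_p(\sqrt\nu)$, which proves (a).

*(b)* For $\phi_{\chi^2}$, (4) follows from Proposition 1. By the ordering of the three tests, it remains to show that $\mathbb P(c(\hat\kappa_{p-1})<\hat\kappa_p\le q)\to0$.

Lemma 3(i) gives $(\hat\kappa_{p-1}-\hat\kappa_p)/\sqrt\nu\to\infty$ in probability. It therefore suffices to prove the following for each fixed $\eta>0$: if deterministic sequences satisfy $0<x\le q-\eta\sqrt\nu$ and $(u-x)/\sqrt\nu\to\infty$, then eventually $c(u)>x$.

Let $F$ be the $\chi^2_\nu$ cdf, which is log-concave. The law defining $c(u)$ reweights $dF(v)$ by $\{(u-v)_+/(u-x)\}^{1/2}$. For any fixed $K$, this weight is at least $1-o(1)$ on $v\le x+K\sqrt\nu$. On $v\le x$ it is at most $1+(x-v)/(u-x)$.

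By log-concavity, $F(x)^{-1}\int_0^xF$ is nondecreasing in $x$, and so is $O(\sqrt\nu)$ for $x\le q$. The reweighted cdf at $x$ is therefore at most

$$(1+o(1))\frac{F(x)}{F(x+K\sqrt\nu)}\le(1+o(1))\frac{F(q-\eta\sqrt\nu)}{F(q+(K-\eta)\sqrt\nu)},$$

where the inequality uses log-concavity again. For large $K$ the right side is eventually below $1-\alpha$. This proves (4).

Finally, let $q^*$ be the threshold in (4). If $\sqrt\nu\,\tau\to\infty$, then $(q^*-\nu)/\sqrt\nu\to\infty$ and the power tends to zero. If $\sqrt\nu\,\tau\to0$, then $\omega\le\nu\tau^2\to0$ and $q^*=q+o(\sqrt\nu)$. If $q\ge\nu$, then $q^*\ge q+\nu\tau$, so the loss of power is bounded away from zero along any subsequence on which $\sqrt\nu\,\tau$ is. ∎

### A.5 Proof of Theorem 3

Both designs satisfy Assumption A with $s=1$. The spectral norm of $\Xi-\mathcal M$ is at most $3\sqrt k$ with probability tending to one, and then $|\sqrt{\hat\kappa_1}-\sqrt{\kappa_1}|\le3\sqrt k$.

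*(a)* Here $R\to1-\tau$, and $\hat\kappa_p$ converges in distribution to $(1-\tau)\chi^2_\nu((1-\tau)\kappa_p)$. For some constant $K$, we have $\hat\kappa_1\le KN$ with probability tending to one. By (3) and the law of large numbers,

$$\bar c(KN,\dots,KN)\to\frac{q}{1+1/K}<q .$$

By Theorem 2(b), $\phi_{c_{p-1}}$ has the same limiting power as the test with critical value $q$. The limit law of $\hat\kappa_p$ has a positive density, so (a) follows.

*(b)* Here $\tau=N^{-2/5}$ and $\omega=N^{-4/5}$. Thus $R\to1$ and $\sqrt\nu\,\tau\to\infty$. Theorems 1 and 2 give the statements about the bound and $\phi_{c_{p-1}}$.

With $x=\hat\kappa_p$, the test $\phi_{\max}$ rejects when the probability, given the data, of

$$\xi>x\Big(1+\frac{\sum_jg_j^2}{\hat\kappa_1-x}\Big)$$

is below $\alpha$. We have $\hat\kappa_1-x=N^{7/5}\{1+O_p(N^{-1/5})\}$, so the fraction equals $\tau+O_p(N^{-3/5})$. By (1), $x=N(1-\tau)+(\zeta-N)+o_p(\sqrt N)$. Since $N\tau^2=o(\sqrt N)$, the right side of the inequality equals $\zeta+o_p(\sqrt N)$.

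The test therefore rejects when $\zeta>q+o_p(\sqrt N)$. Its power tends to $\Phi(\mu+\Phi^{-1}(\alpha))$. ∎
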